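\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{natbib,amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1.3in]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{procedure}{Procedure}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pmin}{\underline{p}}
\newcommand{\pmax}{\overline{p}}
\allowdisplaybreaks
\title{Two-stage testing of multiple mediators under positive dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
ScreenMin selects candidate mediators by the smaller of two $p$-values and tests them with the larger. Its finite sample familywise error rate (FWER) and its best selection threshold have been studied for independent $p$-values with a known non-null distribution. We give a corrected testing threshold that controls the FWER for every selection threshold, under positive regression dependence, and with no assumption on the non-null distributions. It follows that the adaptive threshold of Wang et al., used as it stands, has FWER at most $-\log(1-\alpha)$ under such dependence. The correction is nearly optimal among monotone two-stage rules, in a sense that holds for every dataset. In contrast, the FWER of the oracle counterpart of the adaptive threshold can tend to one under arbitrarily small positive correlation. For independent $p$-values we also find the limiting worst-case FWER of uncorrected ScreenMin.
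\end{abstract}

\section{Introduction}

In many molecular and imaging studies, a long list of variables $M_1,\ldots,M_m$ is searched for those that transmit the effect of an exposure to an outcome. Two hypotheses are attached to $M_i$. The first, $H_{i1}$, says that $M_i$ is unrelated to the exposure. The second, $H_{i2}$, says that it is unrelated to the outcome after adjustment for the exposure. A potential mediator is reported when the union $H_i=H_{i1}\cup H_{i2}$ is rejected. The familywise error rate (FWER) is the probability of rejecting at least one true $H_i$, and it should not exceed a given $\alpha$.

Let $p_{i1},p_{i2}$ be the component $p$-values, with minimum $\pmin_i$ and maximum $\pmax_i$. The maximum is a valid $p$-value for $H_i$, but it is very conservative when both components are true. Screening removes most such hypotheses before the multiplicity correction is made. Write $S(t)=\{i:\pmin_i\le t\}$.

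\begin{procedure}[ScreenMin, \citealp{global}]\label{screenmin}
Fix a selection threshold $c$ and put $S=S(c)$. Reject $H_i$ if $i\in S$ and $\abs{S}\,\pmax_i\le\alpha$.
\end{procedure}

\citet{DHT} analysed this procedure for independent $p$-values whose non-null members share a distribution function $F$ with decreasing density. They bounded the FWER by an expression involving $F$, and found that it can exceed $\alpha$. Through a series of approximations, they identified the best valid threshold with the root $\bar c$ of
\begin{equation}\label{oracle}
c\,\E\abs{S(c)}=\alpha .
\end{equation}
They therefore recommended its empirical version, the AdaFilter threshold of \citet{Wang}, under which $H_i$ is rejected when
\begin{equation}\label{gamma}
\pmax_i\le\gamma,\qquad \gamma=\max\bigl\{t\in\{\alpha/m,\ldots,\alpha/2,\alpha\}: t\abs{S(t)}\le\alpha\bigr\}.
\end{equation}
Measured mediators are usually correlated, and they left conditions for validity under dependence as an open question.

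Our main result, Proposition \ref{valid}, answers this question. It shows that \emph{every} selection threshold gives finite sample FWER control once the testing threshold accounts for the hypotheses that narrowly missed selection. Independence is replaced by positive regression dependence, and nothing is assumed about $F$. In particular, rule \eqref{gamma} has FWER at most $0.0513$ at $\alpha=0.05$, and replacing $\alpha/k$ by $1-e^{-\alpha/k}$ gives exact control. Proposition \ref{optimal} shows that no valid monotone two-stage rule can do much better on any dataset. We first establish why a correction is needed. Proposition \ref{worst} gives a sharp form of the FWER bound of \citet{DHT} that is free of $F$, and Proposition \ref{failure} shows that $\bar c$, unlike $\gamma$, can fail completely under positive correlation.

The closest other work concerns partial conjunction hypotheses \citep{BHel}. \citet{Wang} proved finite sample FWER control of AdaFilter for independent $p$-values, and \citet{Tran26} obtained a more powerful \v{S}id\'ak version under the same assumption. The guarantees of \citet{Wang} and \citet{Tran25} under dependence are asymptotic and require the dependence to be weak. With prespecified selection thresholds, the FWER procedure of \citet{BogHel}, adapted to mediation by \citet{Sampson}, allows any dependence within each of two independent sets of $p$-values, but it divides $\alpha$ between the two sets in advance. The screening procedures of \citet{YuGuo} require null $p$-values that remain valid given all screening statistics, which need not be the case here.

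\section{Notation and setup}\label{setup}

Throughout, $0<\alpha<1/2$ and
\[
\ell(x)=-\log(1-x),\qquad \ell(1)=\infty .
\]
The ratio $\ell(x)/x$ is increasing. The $p$-values form an $m\times2$ matrix with one row for each $H_i$. Let $I_0$ index the true union hypotheses, and let $V$ count those that are rejected. For each $i\in I_0$ fix one true component. Call its $p$-value $U_i$, call the other $p$-value of the row $Q_i$, and put $Q=(Q_k)_{k\in I_0}$. Null $p$-values are always assumed to be valid, so that $\Pr(U_i\le t)\le t$. A set is increasing in certain coordinates if raising those coordinates never takes a point out of it.

\begin{assumption}\label{pos}
For each $i\in I_0$, the conditional distribution of $Q$ given $U_i$ has a version for which $\Pr(Q\in D\mid U_i=s)$ is nondecreasing in $s$, for every Borel set $D$ that is increasing in the coordinates other than $i$.
\end{assumption}

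The assumption says nothing about the rows of false $H_i$, or about the marginal distributions of the $Q_i$. It holds in the following two cases.

\begin{enumerate}
\item The columns are independent, and each is positively regression dependent on its null entries (PRDS) in the sense of \citet{BY}. This means that the probability that the column lies in an increasing set, given that one of its null entries equals $s$, is nondecreasing in $s$. To check the assumption, condition on the column containing $Q_i$. Then $\{Q\in D\}$ is an increasing event in the column containing $U_i$, and averaging preserves monotonicity in $s$.
\item The $p$-values are upper tail probabilities of jointly normal statistics, which are uncorrelated within each row and nonnegatively correlated otherwise. Conditioning on the statistic behind $U_i$ shifts the other statistics by nonnegative multiples of it, and does not shift the one behind $Q_i$. Here the columns need not be independent.
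\end{enumerate}

\section{Finite sample FWER of ScreenMin}

We begin with Procedure \ref{screenmin} in the independent case. Let $\mathcal M$ be the model in which all $p$-values are independent, the null ones are uniform, and the non-null ones have nonincreasing densities that may differ from each other. Define
\[
A(\kappa)=\max\left\{\alpha,\ \bigl(\sqrt{2\alpha}-\kappa\bigr)_+^2\right\},\qquad 0\le\kappa\le\infty ,
\]
where $x_+=\max(x,0)$.

\begin{proposition}\label{worst}
For Procedure \ref{screenmin}, every $m$, every $c\in(0,1)$ and every distribution in $\mathcal M$,
\begin{equation}\label{finite}
\Pr(V\ge1)\le \E V\le A(c\sqrt m)+2c .
\end{equation}
If $c\to0$, $mc\to\infty$ and $c\sqrt m\to\kappa\in[0,\infty]$ as $m\to\infty$, then
\begin{equation}\label{limit}
\sup_{\mathcal M}\Pr(V\ge1)\longrightarrow 1-e^{-A(\kappa)} .
\end{equation}
If $mc\to\infty$ is weakened to $mc\ge\alpha$, the right side of \eqref{limit} remains a lower bound for the limit inferior.
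\end{proposition}

The proof is given in Section \ref{pworst}. The lower bounds need only one common $F$ with strictly decreasing density, so they also hold in the model of \citet{DHT}.

\paragraph{Example 1.} Take $\alpha=0.05$. For the default threshold $c=\alpha/m$, \citet{DHT} give an example with FWER $0.055$. By Proposition \ref{worst}, the worst case is asymptotically between $0.095$ and $0.1$. The limit in \eqref{limit} is at most $\alpha$ if and only if
\[
\kappa\ge\sqrt{2\alpha}-\sqrt{\ell(\alpha)}\approx0.090 .
\]
In the range covered by \eqref{limit}, the smallest threshold that is asymptotically safe for unknown $F$ is thus about $0.090/\sqrt m$, far above the default. \qed

\section{Oracle threshold under dependence}

The threshold $\bar c$ of \eqref{oracle} uses the true marginal distributions of the $p$-values. This knowledge gives no protection when one column is correlated.

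\begin{proposition}\label{failure}
Fix $\rho\in(0,1)$. Let $p_{ij}=1-\Phi(Z_{ij})$, where
\[
Z_{i1}=\nu\sqrt{2\log m}+\sqrt\rho\,W+\sqrt{1-\rho}\,\varepsilon_{i1},\qquad Z_{i2}=\varepsilon_{i2},
\]
and $W$ and the $\varepsilon_{ij}$ are independent standard normal variables, so that every $H_i$ is true. There is a $\nu>0$ such that Procedure \ref{screenmin} with $c=\bar c$ has $\Pr(V\ge1)\to1$ as $m\to\infty$. For independent $p$-values with the same marginal distributions, it has $\limsup\Pr(V\ge1)\le\alpha$.
\end{proposition}

See Section \ref{pfailure} for the proof. The excess error in Propositions \ref{worst} and \ref{failure} has the same cause. A true hypothesis with $c<Q_i\le\alpha/\abs S$ is rarely selected, so it rarely adds to $\abs S$. When it is selected, however, this happens through its null $p$-value, and it is then rejected.

\section{Adaptive threshold for testing}

We now charge each hypothesis for this risk. Fix $c\in(0,1]$ and consider a testing threshold $u$. If one $p$-value of a row equals $x$, the values of the other that lead to selection and rejection form an interval of length
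\[
w_u(x)=\begin{cases}
u,& x\le\min(c,u),\\
c,& c<x\le u,\\
0,& x>u.
\end{cases}
\]
This is nondecreasing in $u$ and nonincreasing in $x$. Put
\[
B(u)=\sum_{k=1}^m w_u(\pmin_k),\qquad L(u)=\sum_{k=1}^m \ell\{w_u(\pmin_k)\}.
\]
Explicitly,
\[
L(u)=\begin{cases}
\abs{S(u)}\,\ell(u),& u\le c,\\
\abs{S}\,\ell(u)+\bigl(\abs{S(u)}-\abs S\bigr)\ell(c),& u>c,
\end{cases}
\]
and $B$ is the same expression with $\ell(x)$ replaced by $x$. Since $w_u\le u$,
\begin{equation}\label{BL}
B(u)\le L(u)\le \frac{\ell(\alpha)}{\alpha}\,B(u)\qquad\text{for } u\le\alpha .
\end{equation}

\begin{procedure}[Corrected ScreenMin]\label{corrected}
Fix $c\in(0,1]$ and a cutoff $\lambda\in(0,1)$, by default $\lambda=\alpha$. Define the adjusted $p$-values
\[
\tilde p_i=\begin{cases}\min\{L(\pmax_i),1\},& i\in S,\\ 1,& i\notin S,\end{cases}
\]
and reject $H_i$ if $\tilde p_i\le\lambda$.
\end{procedure}

For $c=1$ no selection threshold has to be chosen. The procedure then compares $\pmax_i$ with $1-e^{-\lambda/k}$, where $k=\abs{S(\pmax_i)}$.

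Under dependence, the threshold that a null $p$-value faces depends on that $p$-value. The standard PRDS inequalities \citep{BY,BR} concern thresholds that fall as the $p$-values rise. Ours rise with the $p$-values, because fewer hypotheses are then selected. The next lemma handles this direction.

\begin{lemma}\label{hazard}
Let $U$ be a valid $p$-value and $g$ a random variable with values in $[0,1]$. Suppose that $\Pr(g\ge t\mid U=s)$ is nondecreasing in $s$ for every $t$. Then
\[
\Pr(U\le g)\le \E\,\ell(g).
\]
\end{lemma}

The proof is in Section \ref{phazard}. Equality holds when $U$ is uniform and $g=\min(U,a)$ with $0<a<1$, so $\ell(g)$ cannot be replaced by $g$. We can now state the main result.

\begin{proposition}\label{valid}
Let Assumption \ref{pos} hold. For every $m$ and every $c\in(0,1]$:
\begin{enumerate}
\item[(i)] Procedure \ref{corrected} satisfies $\Pr(V\ge1)\le\E V\le\lambda$.
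\item[(ii)] The rule that rejects $H_i$ when $i\in S$ and $B(\pmax_i)\le\alpha$ satisfies $\Pr(V\ge1)\le\E V\le\ell(\alpha)$. So does the adaptive rule \eqref{gamma}.
\item[(iii)] If all $p$-values are independent, Procedure \ref{corrected} satisfies $\Pr(V\ge1)\le1-e^{-\lambda}$.
\end{enumerate}
The FWER bounds remain true if rejected hypotheses are deleted and the rule is reapplied, with the same $c$, until nothing more is rejected.
\end{proposition}

See Section \ref{pvalid} for the proof. The last statement follows the sequential rejection principle of \citet{GS}. By (iii), the cutoff may be raised to $\lambda=\ell(\alpha)$ under independence. For $c=1$ this gives, up to ties, the \v{S}id\'ak procedure of \citet{Tran26}, to whom that case of (iii) is due. The following example shows that the higher cutoff is not available under PRDS.

\paragraph{Example 2.} Let $c=1$ and split $m=5n$ true hypotheses into groups $T_1,T_2,T_3$ of sizes $n,n,3n$. Let the $U_i$ be independent and uniform, and put $\xi_j=n\min_{i\in T_j}U_i$. Define
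\[
(p_{i1},p_{i2})=\begin{cases}
(0,\ U_i),& i\in T_1,\\
(U_i,\ I[\xi_1>\lambda/2]),& i\in T_2,\\
(I[\xi_2>\lambda/5],\ U_i),& i\in T_3.
\end{cases}
\]
The columns are independent. Each is a nondecreasing function of its own independent null entries, so each is PRDS.

Only rows containing a zero can be rejected. There are $nk$ of them, where $k=1+I[\xi_1\le\lambda/2]+3I[\xi_2\le\lambda/5]$. Since $L(u)\ge nu$, only $u\le\lambda/n$ matters, and there $\abs{S(u)}=nk+O_p(1)$ uniformly. The testing threshold is therefore $\{1+o_p(1)\}\lambda/(nk)$. As $n\to\infty$, the $\xi_j$ converge to independent exponential variables with rates $1,1,3$. In the limit, there is no error exactly when either $\xi_2>\lambda/5$ and $\xi_1>\lambda$, or $\xi_2\le\lambda/5$, $\xi_1>\lambda/2$ and $\xi_3>\lambda/4$. Hence
\[
\Pr(V=0)\to e^{-\lambda/5}e^{-\lambda}+(1-e^{-\lambda/5})e^{-5\lambda/4}<e^{-\lambda}.
\]
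With $\lambda=\ell(\alpha)$, the FWER exceeds $\alpha$ for large $n$. \qed

\medskip
In the simulations of \citet{DHT}, the default threshold was more powerful than $\gamma$ when the two effects had unequal sizes. Procedure \ref{corrected} makes that threshold valid, and the gain in power can be as large as possible.

\paragraph{Example 3.} Consider one-sided tests with independent normal statistics of variance one. Let the means be $2\sqrt{\log m}$ and $(\log m)^{1/4}$ in the first row, and zero elsewhere. Then $\pmax_1\to0$ in probability, while $\pmin_1\le\alpha/m$ and $\pmax_1\ge m^{-1/4}$ with probability tending to one. For $c=\alpha/m$ we have $\abs S=O_p(1)$, so
\[
B(\pmax_1)\le \pmax_1\abs S+\alpha\abs{S(\pmax_1)}/m\to0
\]
in probability. By \eqref{BL}, Procedure \ref{corrected} rejects $H_1$ with probability tending to one. On the other hand, $m^{-1/4}\abs{S(m^{-1/4})}\to\infty$ in probability, so the power of \eqref{gamma}, and of its \v{S}id\'ak version, tends to zero. \qed

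\section{Optimality}

We compare Procedure \ref{corrected} with other ways of computing a testing threshold from the screening statistics $z=(\pmin_1,\ldots,\pmin_m)$. A \emph{two-stage rule} with selection threshold $c$ assigns measurably to each $z$ an interval $J(z)\subseteq[0,1]$ of the form $[0,\tau]$ or $[0,\tau)$. It rejects $H_i$ if $i\in S$ and $\pmax_i\in J(z)$. Rules that use one data dependent threshold for both stages, such as \eqref{gamma}, correspond to $c=1$.

Following \citet{Wang}, call a rule \emph{partially monotone} if lowering the $p$-values of a rejected hypothesis leaves it rejected. Call it \emph{regular} if, in addition, $J$ is symmetric in its arguments and $J(z)\subseteq J(z')$ whenever $z\le z'$ coordinatewise. Procedures \ref{screenmin} and \ref{corrected} are regular. In the next proposition, FWER control is required for all distributions of the non-null $p$-values, including point masses, as it is provided by Proposition \ref{valid}.

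\begin{proposition}\label{optimal}
The following hold for every matrix of $p$-values.
\begin{enumerate}
\item[(i)] Let $c=1$. If a partially monotone two-stage rule controls the FWER at level $\alpha$ for independent $p$-values, then every $H_i$ that it rejects has $\tilde p_i\le\ell(\alpha)$.
\item[(ii)] Let $c\in(0,1]$. If a regular two-stage rule controls the FWER at level $\alpha$ under Assumption \ref{pos}, then every $H_i$ that it rejects has
\[
\tilde p_i\le\ell(\alpha)\left(1+\frac1{\abs S}\right).
\]
\end{enumerate}
\end{proposition}

The proof is in Section \ref{poptimal}. Because it compares rejection sets, the result applies to power under any alternative. By (i) and Proposition \ref{valid}(iii), the cutoff $\ell(\alpha)$ gives the uniformly most powerful partially monotone rule with $c=1$ under independence. Part (i) also bounds the cost of allowing dependence. Procedure \ref{corrected} with $c=1$ and $\lambda=0.05$ rejects everything rejected by any such rule that has level $1-e^{-0.05}\approx0.0488$ under independence alone.

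\section{Partial conjunction hypotheses}

The same argument applies to longer mediation chains and to replicability analysis. Let the matrix have $n$ columns, and let $H_i$ state that fewer than $r$ components of row $i$ are false, where $2\le r\le n$. Write $p_{i(1)}\le\cdots\le p_{i(n)}$ for the ordered row, and put $d=n-r+1$. The AdaFilter Bonferroni procedure of \citet{Wang} rejects $H_i$ if
\[
d\,p_{i(r)}<\sup\bigl\{t\in[0,\alpha]:\ t\,\abs{\{k: d\,p_{k(r-1)}<t\}}\le\alpha\bigr\}.
\]

\begin{proposition}\label{pc}
If the columns are independent and each is PRDS on its null entries, this procedure satisfies $\Pr(V\ge1)\le\E V\le d\,\ell(\alpha/d)\le\ell(\alpha)$.
\end{proposition}

See Section \ref{ppc} for the proof. Running AdaFilter at nominal level $d(1-e^{-\alpha/d})$ thus gives finite sample control at level $\alpha$.

\section{Discussion}

With the corrected testing threshold, the choice of $c$ affects only power, provided it is made before the data are seen. The value $c=1$ gives an almost unchanged version of the rule recommended by \citet{DHT}, now with a guarantee under positive dependence and a non-asymptotic optimality property. Example 3 shows that a small $c$ can be preferable when one of the two effects is much stronger than the other. The close agreement between the oracle and adaptive thresholds does not survive dependence: in the model of Proposition \ref{failure}, the FWER of the first tends to one, while that of the second is at most $\ell(\alpha)$.

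These results have limits. Assumption \ref{pos} forces the two $p$-values of a true union hypothesis to be independent, and it does not in general cover two-sided tests with correlated statistics. Proposition \ref{optimal} concerns thresholds computed from the minima, and does not exclude gains from using the maxima or a model for the non-null distributions. We have not determined whether its factor $1+1/\abs S$ can be removed. Nor have we determined whether, for independent PRDS columns, the bound $\ell(\alpha)$ for the unmodified rule \eqref{gamma} can be lowered to $\alpha$.

\appendix
\section{Technical details}

\subsection{Proof of Proposition \ref{worst}}\label{pworst}

\paragraph{The finite sample bound.} Let $G_i=I[\pmin_i\le c]$ and $s_i=\E G_i$. All marginal distribution functions are concave, so $s_i\ge c$ for every $i$. For $i\in I_0$, let $F_i$ be the distribution function of $Q_i$ and put $f_i=F_i(c)$. Then
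\[
f_i=s_i-c(1-f_i)\le s_i-c(1-s_i).
\]
As in Lemma 1 of \citet{DHT},
\begin{equation}\label{joint}
\Pr(\pmin_i\le c,\ \pmax_i\le u)=\begin{cases}uF_i(u),&u\le c,\\ uf_i+c\{F_i(u)-f_i\},&u>c.\end{cases}
\end{equation}
Concavity gives $cF_i(u)\le uf_i$ for $u>c$. Hence \eqref{joint} is at most $f_i\psi(u)$, where $\psi(u)=\max(u,2u-c)$.

When selected, $H_i$ is tested at $u_i=\alpha/(1+\sum_{k\ne i}G_k)$, which is independent of row $i$. Since $s_i-c(1-s_i)\ge0$ also for $i\notin I_0$,
\begin{equation}\label{Eh}
\E V\le\sum_{i=1}^m\E\bigl[\{G_i-c(1-G_i)\}\psi(u_i)\bigr]=\E\,h(\abs S),
\end{equation}
where
\[
h(k)=k\,\psi\Bigl(\frac\alpha k\Bigr)-c(m-k)\,\psi\Bigl(\frac\alpha{k+1}\Bigr)
\]
and the first term is zero for $k=0$. If $k=0$ or $ck\ge\alpha$, then $h(k)\le\alpha$. Otherwise the first term equals $2\alpha-ck$. Put $v=\alpha/(k+1)$. If $v<c$, then $ck>\alpha-c$ and $h(k)\le\alpha+c$. If $v\ge c$, then
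\[
h(k)=(\alpha/v-cm)(2v-c)+c+ck(2v-c)\le(\alpha/v-cm)(2v-c)+2c,
\]
because $2kv\le2\alpha<1$. The product on the right is nonpositive if $c^2m\ge\alpha$. In all cases it equals
\[
2\alpha+c^2m-\alpha c/v-2cmv\le\bigl(\sqrt{2\alpha}-c\sqrt m\bigr)^2,
\]
by the inequality of arithmetic and geometric means. This proves \eqref{finite}.

\paragraph{The upper limit.} Given $G=(G_1,\ldots,G_m)$, the selected true hypotheses are rejected independently, with probabilities $q_i\le\psi(\alpha/\abs S)\le2\alpha/\abs S$ that sum to $\E(V\mid G)$. Fix $\epsilon\in(0,1)$. For $q\le\epsilon$ we have $1-q\ge e^{-q/(1-\epsilon)}$. Jensen's inequality then gives
\[
\Pr(V\ge1)\le\Pr(\abs S<2\alpha/\epsilon)+1-\exp\{-\E V/(1-\epsilon)\}.
\]
Since $\abs S$ is stochastically at least $\mathrm{Bi}(m,c)$ and $mc\to\infty$, the first term tends to zero uniformly over $\mathcal M$. Apply \eqref{finite} and let $\epsilon\to0$.

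\paragraph{The lower limit.} Let every row contain one null $p$-value and one non-null $p$-value with $F(x)=\min(Kx,1)$, where $K>1$. For fixed $m$ the FWER is continuous in total variation, so $F$ can be replaced by a distribution with strictly decreasing density at an arbitrarily small loss.

If $K\ge\max(1/c,m/\alpha)$, all hypotheses are selected and the FWER is $1-(1-\alpha/m)^m\to1-e^{-\alpha}$. This settles the case $A(\kappa)=\alpha$.

It remains to treat $\kappa<(\sqrt2-1)\sqrt\alpha$. If $\kappa>0$, take $K=\sqrt{2\alpha}/\kappa-1$. If $\kappa=0$, let $K\to\infty$ so slowly that $Kmc^2\to0$. In both cases $Kc\to0$, and the selection probability $s=(K+1)c-Kc^2$ satisfies $s\sim(K+1)c$ and $ms\to\infty$. Thus $\abs S=\{1+o_p(1)\}m(K+1)c$, and $c\abs S\to\kappa\sqrt{2\alpha}<\alpha$ in probability.

The testing threshold $u=\alpha/\abs S$ therefore exceeds $c$ with probability tending to one. Also, $mc\ge\alpha$ gives $Ku\le1+o_p(1)$, so $F(u)=Ku\{1+o_p(1)\}$. Given $\abs S$, the variable $V$ is binomial with $\abs S$ trials. By \eqref{joint}, its mean is
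\[
\frac{Kc}{s}\bigl\{2\alpha-c\abs S+o_p(1)\bigr\}\longrightarrow\Bigl(1-\frac{\kappa}{\sqrt{2\alpha}}\Bigr)\bigl(2\alpha-\kappa\sqrt{2\alpha}\bigr)=A(\kappa)
\]
in probability. Since $\abs S\to\infty$ in probability, bounded convergence gives $\Pr(V=0)\to e^{-A(\kappa)}$. \qed

\subsection{Proof of Proposition \ref{failure}}\label{pfailure}

Put $\sigma=\sqrt{1-\rho}$. Since $\sigma(2-\sigma)<1$, we can choose $a>b>0$ with $a^2+b^2=1$ and $2-\sigma<a/b<1/\sigma$. Let $\nu=a-b$. Then
\begin{equation}\label{ab}
a-\nu=b>\sigma a,\qquad (b-\nu)_+<\sigma b .
\end{equation}
Let $F$ be the distribution function of $p_{i1}$, and $F_w$ its conditional version given $W=w$. If $t=m^{-x^2+o(1)}$ with $x>0$, the upper $t$-quantile of the standard normal distribution is $\{x+o(1)\}\sqrt{2\log m}$. For fixed $w$ it follows that
\[
F(t)=m^{-(x-\nu)_+^2+o(1)},\qquad F_w(t)=m^{-(x-\nu)_+^2/\sigma^2+o(1)} .
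\]
We have $mF(t)\le\E\abs{S(t)}\le2mF(t)$, so $t\,\E\abs{S(t)}=m^{1-x^2-(x-\nu)_+^2+o(1)}$. The leading exponent is strictly decreasing in $x$ and vanishes at $x=a$. Since $t\,\E\abs{S(t)}$ is increasing in $t$, we obtain $\bar c=m^{-a^2+o(1)}$.

Condition on $W=w$, which makes the rows independent. By \eqref{ab}, $F_w(\bar c)=o(\bar c)$, and $m\bar c=m^{b^2+o(1)}\to\infty$. Hence $\abs S\le2m\bar c$ with probability tending to one. The testing threshold is then at least
\[
u_0=\alpha/(2m\bar c)=m^{-b^2+o(1)},
\]
which exceeds $\bar c$ for large $m$. So every row with $p_{i2}\le\bar c$ and $p_{i1}\le u_0$ is rejected. The number of these rows is binomial with mean
\[
m\bar c\,F_w(u_0)=m^{b^2-(b-\nu)_+^2/\sigma^2+o(1)}\to\infty,
\]
again by \eqref{ab}. Thus $\Pr(V\ge1\mid W=w)\to1$ for every $w$, and bounded convergence proves the first claim.

Under independence, $\E\abs S=\alpha/\bar c\to\infty$ implies $\bar c\abs S\to\alpha$ in probability. By \eqref{Eh}, $\E V\le\E\max(\alpha,2\alpha-\bar c\abs S)\to\alpha$. \qed

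\subsection{Proof of Lemma \ref{hazard}}\label{phazard}

Let $\mu$ be the distribution of $U$, and write $\phi(t,s)=\Pr(g\ge t\mid U=s)$. For $\mu$-almost every $s$ we have $\mu[s,1]>0$ and
\[
\Pr(g\ge s)\ge\int_{[s,1]}\phi(s,y)\,\mu(dy)\ge \phi(s,s)\,\mu[s,1].
\]
By Fubini's theorem,
\[
\Pr(U\le g)=\int \phi(s,s)\,\mu(ds)\le\E\int_{[0,g]}\frac{\mu(ds)}{\mu[s,1]} .
\]
Let $q$ be the quantile function of $U$. Then $\mu[q(v),1]\ge1-v$, and validity of $U$ gives $q(v)\ge v$. For every $t$, therefore,
\[
\int_{[0,t]}\frac{\mu(ds)}{\mu[s,1]}=\int_0^1\frac{I[q(v)\le t]}{\mu[q(v),1]}\,dv\le\int_0^t\frac{dv}{1-v}=\ell(t).
\]
Taking $t=g$ completes the proof. \qed

\subsection{Proof of Proposition \ref{valid}}\label{pvalid}

We compare the procedure with thresholds that depend on $Q$ alone. Put
\[
\Lambda(u)=\sum_{k\in I_0}\ell\{w_u(Q_k)\}.
\]
This is nondecreasing in $u$, and $\Lambda\le L$ because $Q_k\ge\pmin_k$. For $i\in I_0$ define
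\[
Y_i=\bigl\{y\in[0,1]:\ \min(Q_i,y)\le c,\ \ \Lambda(\max(Q_i,y))\le\lambda\bigr\},\qquad g_i=\sup Y_i,
\]
with $\sup\emptyset=0$. The set $Y_i$ is empty or an interval starting at zero. The supremum may thus be taken over rational $y$, and $g_i$ is a Borel function of $Q$. It has three properties.

\begin{enumerate}
\item[(a)] \emph{If $H_i$ is rejected, then $U_i\le g_i$.} Indeed, rejection gives $\pmin_i\le c$ and $\Lambda(\pmax_i)\le L(\pmax_i)\le\lambda$, so $U_i\in Y_i$.
\item[(b)] \emph{$g_i$ is nondecreasing in $Q_k$ for $k\ne i$.} Raising $Q_k$ can only lower $\Lambda$, and hence only enlarge $Y_i$.
\item[(c)] \emph{$\sum_{i\in I_0}\ell(g_i)\le\lambda$.} This is trivial if all $Y_i$ are empty. Otherwise pick a point $y_i$ in each nonempty $Y_i$, and let $u$ be the largest of the numbers $\max(Q_i,y_i)$. Then $\Lambda(u)\le\lambda$. For each of these $i$, either $Q_i\le c$, in which case $w_u(Q_i)=u\ge y_i$, or $c<Q_i\le u$, in which case $w_u(Q_i)=c\ge y_i$. Hence $\sum_i\ell(y_i)\le\Lambda(u)\le\lambda$. Now let each $y_i$ tend to $g_i$.
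\end{enumerate}

By (b) and Assumption \ref{pos}, Lemma \ref{hazard} applies to $(U_i,g_i)$. Together with (a) and (c), it gives
\[
\E V\le\sum_{i\in I_0}\Pr(U_i\le g_i)\le\E\sum_{i\in I_0}\ell(g_i)\le\lambda,
\]
which is (i).

For (ii), suppose that $i\in S$ and $B(\pmax_i)\le\alpha$. The $i$th term of $B(\pmax_i)$ equals $\pmax_i$, so $\pmax_i\le\alpha$. Then \eqref{BL} gives $L(\pmax_i)\le\ell(\alpha)$, and (i) applies with $\lambda=\ell(\alpha)$. If rule \eqref{gamma} rejects $H_i$, then $\pmax_i\abs{S(\pmax_i)}\le\gamma\abs{S(\gamma)}\le\alpha$, which is the condition $B(\pmax_i)\le\alpha$ for $c=1$.

For (iii), the $U_i$ are independent and valid given $Q$. By (a) and (c),
\[
\Pr(V=0\mid Q)\ge\prod_{i\in I_0}(1-g_i)\ge e^{-\lambda}.
\]

Finally, in the sequential version all true hypotheses are still present at the first step that makes a false rejection. At that step $L\ge\Lambda$, so $U_i\le g_i$ for some $i\in I_0$. This is the event whose probability was bounded above. \qed

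\subsection{Proof of Proposition \ref{optimal}}\label{poptimal}

Fix a matrix at which the rule rejects $H_i$. Let $z$ be its vector of minima and put $u=\pmax_i$, so that $u\in J(z)$. The symbols $S$, $S(\cdot)$, $B$ and $L$ refer to this fixed matrix. Partial monotonicity has the following consequence, for any vector $x$:
\begin{equation}\label{lower}
\text{if } u\in J(x) \text{ and } x_k\le\min(c,u), \text{ then $u$ stays in $J$ when $x_k$ is lowered.}
\end{equation}
To see this, take a matrix with minima $x$ whose $k$th row is $(x_k,u)$. Then $H_k$ is rejected, and it remains so when $x_k$ is lowered. Property \eqref{lower} can be applied to several coordinates in turn.

Let $T_0=S(\min(c,u))$, which contains $i$. For $k\in T_0$, let $H_k$ be true with row $(z_k,U_k)$, where the $U_k$ are independent and uniform. Let every other $H_k$ be false with row $(z_k,z_k)$. By \eqref{lower}, $u$ belongs to $J$ for every realization, so there is a false rejection whenever some $U_k\le u$. In both parts of the proposition we conclude that
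\begin{equation}\label{sidak}
1-(1-u)^{\abs{T_0}}\le\alpha .
\end{equation}
For $c=1$ this says that $L(u)\le\ell(\alpha)$, which proves (i).

For (ii), note that \eqref{sidak} gives $u\le\alpha$. We use disjoint error events, the usual device for showing that Bonferroni-type bounds are sharp \citep[see, e.g.,][]{LR}.

\medskip
\noindent\emph{Claim.} Let $x\in[0,1]^m$, and let $T$ be a set of indices with $x_j\le u$ for all $j\in T$. Suppose that for each $j\in T$ there is an $a_j\in[0,u]$ such that $H_j$ is rejected whenever its row is $(x_j,y)$ with $y\le a_j$ and the other minima are those of $x$. Then $\sum_{j\in T}a_j\le\alpha$.

\medskip
Suppose not, and choose $v_j\in[0,a_j]$ with $\alpha<\sum_jv_j\le1-\alpha$. Since $u\le\alpha$, there are disjoint events $E_j$, $j\in T$, and $E$, with probabilities $v_j$ and $u$. Let $U_j$ be uniform on $[0,v_j]$ on the event $E_j$, uniform on $(v_j,u]$ on a subevent of $E$ of probability $u-v_j$, and uniform on $(u,1]$ elsewhere. Then $U_j$ is uniform on $[0,1]$. Let $H_j$ be true with row $(x_j,U_j)$ for $j\in T$, and false with row $(x_j,x_j)$ otherwise. Assumption \ref{pos} holds because $Q$ is constant. On $E_j$ all other $U_k$ exceed $u$, so the other minima are those of $x$ and $H_j$ is rejected. The FWER is thus at least $\sum_jv_j>\alpha$. This contradiction proves the claim.

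By \eqref{lower}, the claim applies with $x=z$, $T=T_0$ and $a_j=u$. Hence $u\abs{T_0}\le\alpha$. If $u\le c$, this says that $B(u)\le\alpha$.

Now let $u>c$, so that $T_0=S$ and $u\le\alpha/\abs S$. Let $x$ be $z$ with its $i$th coordinate raised to $u$, and let $T=S(u)$. Put $a_j=u$ for $j\in S\setminus\{i\}$, and $a_j=c$ for the other $j\in T$. We check the condition of the claim.
\begin{itemize}
\item For $j\in S\setminus\{i\}$, it follows from $u\in J(z)\subseteq J(x)$ and \eqref{lower}.
\item For any other $j\in T$ and $y\le c$, the vector of minima is $x$ with $x_j$ replaced by $y$. After its coordinates $i$ and $j$ are exchanged, it is coordinatewise at least the vector $z^0$ obtained from $z$ by setting $z_i=0$. By \eqref{lower}, $u\in J(z^0)$. Regularity then shows that $u$ belongs to $J$ at the actual minima. Since $y\le c$ and $x_j\le u$, the hypothesis $H_j$ is rejected.
\end{itemize}
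The claim gives $B(u)-(u-c)\le\alpha$.

In both cases $B(u)\le\alpha(1+1/\abs S)$, and \eqref{BL} yields (ii). \qed

\subsection{Proof of Proposition \ref{pc}}\label{ppc}

For each true $H_i$, fix a set $N_i$ of $d$ true components. For $j\in N_i$, let $Q_{ij}$ be the $(r-1)$th smallest entry of row $i$ after $p_{ij}$ is removed, so that $Q_{ij}\ge p_{i(r-1)}$. Define
\begin{align*}
C_i(t)&=d\,t\,\bigl(1+\abs{\{k\ne i: p_{k(r-1)}\le t\}}\bigr),\\
g_{ij}&=\sup\bigl\{y\in[0,1]: C_i(\max(Q_{ij},y))\le\alpha\bigr\},
\end{align*}
with $\sup\emptyset=0$. The function $C_i$ is nondecreasing, and $g_{ij}\le\alpha/d$.

If $H_i$ is rejected, some $t>d\,p_{i(r)}$ satisfies the constraint that defines AdaFilter, and hence $C_i(p_{i(r)})\le\alpha$. Only $r-1$ components lie outside $N_i$, so one of the $r$ smallest entries of the row has an index $j\in N_i$. For this $j$ we have $\max(Q_{ij},p_{ij})\le p_{i(r)}$, and therefore $p_{ij}\le g_{ij}$.

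Next, $\sum_{i,j}g_{ij}\le\alpha$. To see this, choose $y_{ij}\in[0,g_{ij})$ for each positive $g_{ij}$. Let $t$ be the largest of the numbers $\max(Q_{ij},y_{ij})$, attained in row $i^*$. Every row involved has $p_{i(r-1)}\le t$ and contributes at most $dt$ to $\sum y_{ij}$. Hence $\sum y_{ij}\le C_{i^*}(t)\le\alpha$, and we let each $y_{ij}$ tend to $g_{ij}$.

When the other columns are fixed, $g_{ij}$ is a nondecreasing function of column $j$. By PRDS and independence of the columns, Lemma \ref{hazard} applies to $(p_{ij},g_{ij})$. Consequently,
\[
\E V\le\E\sum_{i,j}\ell(g_{ij})\le\frac{\ell(\alpha/d)}{\alpha/d}\,\E\sum_{i,j}g_{ij}\le d\,\ell(\alpha/d)\le\ell(\alpha),
\]
where the second and last inequalities hold because $\ell(x)/x$ is increasing. \qed

\end{document}
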